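# Limits of the contraction method for Schrödinger bridges over networks with incompletely known marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most likely flow over a finite network can be computed by fitting in turn what is known about its initial and final marginals. Suppose that the prior law of the two endpoints is, up to diagonal scaling, a matrix with entries in $[1,S]$. If the marginals are known on subsets of the nodes, each normalized fitting step contracts Hilbert's metric by $\tanh(\frac12\log S)$, whatever the measured values. We ask how much of this survives for arbitrary linear information, allowing any metric that does not depend on the measured values. Among metrics locally equivalent to Hilbert's, we characterize the best ratio $\gamma(S)$ that can be guaranteed on networks of all sizes. Any fixed number of moments, even the mean alone, is already the worst case. We prove that $\gamma(S)\le\sinh(\frac12\log S)$ and that this bound is asymptotically attained as $S\to\infty$. There is a critical value of $S$ between $3+2\sqrt2$ and $5+4\sqrt2$. Below it, a contracting metric always exists. Above it, there are networks with known moments on which no data-independent metric of any kind is contracted.

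## I. Introduction

Birkhoff's contraction theorem [3] is a standard tool for matrix scaling and Schrödinger bridges, see e.g. [8, 9]. Pathan and Pavon [15] apply it to transport over networks whose marginals are observed only on subsets of the nodes. They also consider marginals of which only some moments are known. For known means they propose an alternating iteration, for which they give no contraction result [15, Appendix A].

Think of a traffic network whose moments are estimated anew before each sweep of such an algorithm. Do two runs that start differently, but receive the same estimates, end up agreeing? With full marginals they do, because the same metric is contracted for all data. We therefore ask: *for which priors and which information is there such a metric, and how small can its contraction ratio be?*

The closest earlier results concern fixed data. The alternating scheme then converges by Csiszár's theorem [4]. Eckstein and Lakhal [5] prove exponential convergence for general linear constraints, at a rate that depends on a bound for the log-densities of the iterates. Peyré [16] obtains sublinear rates, using non-expansiveness of the sweep as a hypothesis to control the dual iterates. Algorithms for partial information at several times are developed in [7, 13, 14]. These results do not settle our question. Independence of the data is what gives it content: by Bessaga's theorem [2], a globally convergent iteration is always a contraction in some metric tailored to it. For positive linear maps, the choice of a common metric was studied by Kohlberg and Pratt [12].

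We consider positive priors and measure their distance from independence by a number $S$, the spread. We express the best guaranteed ratio $\gamma(S)$, over metrics locally equivalent to Hilbert's, in terms of regression slopes. We then construct networks with known moments that come arbitrarily close to it. While Birkhoff's ratio stays below one, $\gamma(S)$ grows like $\sqrt S/2$. The contraction method thus extends to all linear information below a critical spread, and fails for moments above it. We locate this spread between $5.82$ and $10.66$, but we do not determine it exactly. Our lower bounds concern metrics common to all data, and are compatible with convergence for fixed data.

Section II sets up the iteration and reviews the subset case. Section III characterizes the optimal ratio. Section IV contains the lower bounds and the threshold. An example on eight nodes is worked out in Section V. Appendix A treats Hilbert's metric itself, and Appendix B records a normalization needed in [15, Lemma 1].

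## II. Background on bridges with incomplete information

### A. Priors, information and steps

Let $\mathcal X=\{1,\dots,n\}$ and let $P$ be a prior on paths $(x_0,\dots,x_N)$. Minimizing relative entropy under constraints on the end marginals leaves the conditional laws given $(x_0,x_N)$ unchanged. Hence only the joint law $p_{0N}$ of the endpoints matters [15, Section II]. We say that the prior has *spread at most* $S$ if

$$p_{0N}(x,y)=a(x)K(x,y)b(y),\qquad a,b>0,\quad 1\le K\le S. \tag{1}$$

Every positive $p_{0N}$ has finite spread. Conversely, every positive matrix of mass one occurs as $p_{0N}$, for instance with $N=1$ and a Boltzmann prior on the complete graph with loops and suitable edge lengths. For $S>1$ we put

$$\kappa=\frac{S-1}{S+1}=\tanh\left(\tfrac12\log S\right),\qquad\text{so that}\qquad \frac{\kappa}{\sqrt{1-\kappa^2}}=\frac{S-1}{2\sqrt S}=\sinh\left(\tfrac12\log S\right).$$

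The *information* consists of two linear spaces $F,G$ of functions on $\mathcal X$, both containing the constants. We know the expectations of the functions in $F$ at time $0$, and of those in $G$ at time $N$. A *datum* is the list of these expectations at one end, computed from some positive probability vector $\nu$. If the initial marginal is known on $\mathcal X_0$, then $F$ consists of the functions that are constant off $\mathcal X_0$. In the *$d$-moment problem*, $F=G$ consists of the polynomials of degree at most $d$.

Let $\mathcal U$ be the set of probability vectors $u\propto ae^f$ with $f\in F$, and $\mathcal V$ that of the $v\propto be^g$ with $g\in G$. We identify them with the spaces of multipliers $F/\mathbb R$ and $G/\mathbb R$. Let

$$q_{u,v}(x,y)\propto u(x)K(x,y)v(y)$$

have mass one, and write $X,Y$ for its coordinates. The *step* $\mathcal A_\nu:\mathcal V\to\mathcal U$ sends $v$ to the $u$ for which the first marginal of $q_{u,v}$ agrees with $\nu$ on $F$. The multiplier of $u$ minimizes

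$$f\longmapsto\log\sum_x a(x)e^{f(x)}(Kv)(x)-\sum_x\nu(x)f(x).$$

On $F/\mathbb R$ this function is coercive and has positive definite Hessian. The minimizer is therefore unique and depends smoothly on $Kv\in[1,S]^n$. In particular, each step has bounded range.

The steps $\mathcal B_{\nu'}:\mathcal U\to\mathcal V$ are defined symmetrically. A *sweep* is a map $\mathcal B_{\nu'}\circ\mathcal A_\nu$, and its fixed point gives the most likely flow for those data. For $d=1$, this is the iteration of [15, Appendix A].

Suppose that $\log v$ moves in the direction $g$, and let $-f$ be the resulting direction of $\log u$. Differentiating the constraints gives, with $q=q_{u,v}$,

$$\operatorname{Cov}_q\big(h(X),\,g(Y)-f(X)\big)=0\qquad\text{for all }h\in F. \tag{2}$$

Up to sign, the derivative of a step is thus a least-squares regression.

### B. Contraction ratios

Hilbert's metric on $\mathcal U$ is $d_H(u,u')=\operatorname{osc}\log(u/u')$, where $\operatorname{osc}=\max-\min$. It is given by a norm on $F/\mathbb R$.

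**Definition 1.** A pair of metrics on $\mathcal U$ and $\mathcal V$ *has ratio* $r$ if all steps, for all data, are $r$-Lipschitz. A metric is *regular* if it is locally bi-Lipschitz equivalent to $d_H$. We denote by $\gamma(S)$ the infimum of the $r$ such that a regular pair with ratio $r$ exists for every $n$, every prior of spread at most $S$, and all $F,G$.

The metrics may depend on the prior and on $F,G$. Some regularity is needed for the value of $r$ to be meaningful, since taking the square root of a metric replaces $r$ by $\sqrt r$. The impossibility statement in Theorem 3 requires no regularity.

### C. Marginals known on subsets

The Birkhoff–Hopf inequality [3, 10] says that, for $1\le K\le S$, the function $x\mapsto \mathbb E_q[g(Y)\mid X=x]$ has oscillation at most $\kappa\operatorname{osc}g$. In the subset case, the solution $f$ of (2) is obtained by averaging this function over the unobserved nodes. Hence $\operatorname{osc}f\le\kappa\operatorname{osc}g$, and Hilbert's metrics have ratio $\kappa<1$ for every $S$.

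This is the contraction property of [15, Lemma 1], with the normalization of Appendix B. It amounts to merging the unobserved nodes into one; compare [6, Lemma 4.1].

## III. The optimal contraction ratio

### A. Regression slopes

By a *law* we mean a finitely supported probability measure on $\mathbb R$ with at least two atoms. We write $\sigma(\xi)$ for the standard deviation of a law $\xi$, and $w(\xi)$ for its mean absolute deviation from the mean.

Given laws $\xi,\eta$ and a positive kernel $K$ on the product of their supports, let $q\propto\xi(x)K(x,y)\eta(y)$ and define

$$\beta(\xi,K,\eta)=\frac{\operatorname{Cov}_q(X,Y)}{\operatorname{Var}_q X},\qquad \beta_S(\xi,\eta)=\max_{1\le K\le S}\beta(\xi,K,\eta).$$

The slope is unchanged if we translate either law, dilate both by the same factor, or multiply $K$ by a constant.

**Lemma 1.** *Let $1<S<S'$ and $R=w(\xi)w(\eta)/\sigma(\xi)^2$. Then*

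$$\beta_S(\xi,\eta)\le\frac{S-1}{2\sqrt S}\,\frac{\sigma(\eta)}{\sigma(\xi)}, \tag{3}$$

$$\frac\kappa4\,R\le\beta_S(\xi,\eta)\le2S^2R, \tag{4}$$

$$\beta_{S'}(\xi,\eta)\ge\left(1+\frac{S'-S}{8S^3(S'+1)}\right)\beta_S(\xi,\eta). \tag{5}$$

**Proof.** Center both laws. Let $\mathbb E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm under $\xi\otimes\eta$. Take a maximizing $K$, with slope $\beta$, and put $Z=\mathbb EK\in[1,S]$.

For (3) we use the argument behind Wielandt's inequality [11, Section 7.4]. Let $H=\beta X+c$ be the regression line of $Y$ under $q$, so that $\mathbb E[KH(Y-H)]=0$. Write $K=\frac{S+1}{2}(1+\kappa\theta)$ with $|\theta|\le1$. Since $\mathbb E[HY]=0$,

$$\|H\|^2=\kappa\,\mathbb E[\theta H(Y-H)]\le\kappa\|H\|\sqrt{\sigma(\eta)^2+\|H\|^2}.$$

Hence $|\beta|\sigma(\xi)\le\|H\|\le\kappa\sigma(\eta)/\sqrt{1-\kappa^2}$.

Next, $Z\operatorname{Var}_qX=\min_c\mathbb E[K(X-c)^2]$ lies between $\sigma(\xi)^2$ and $S\sigma(\xi)^2$. Moreover,

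$$Z\operatorname{Cov}_q(X,Y)=\mathbb E[KXY]-Z^{-1}\,\mathbb E[KX]\,\mathbb E[KY]\le2S^2w(\xi)w(\eta).$$

This gives the upper bound in (4).

Finally, put $s(x)=\mathbf 1_{x>0}-\xi(X>0)$, $t(y)=\mathbf 1_{y>0}-\eta(Y>0)$ and $\varepsilon=(S'-S)/(S'+1)$. The kernel $K+\varepsilon s(x)t(y)$ takes values in $[1-\varepsilon,S+\varepsilon]$, and $(S+\varepsilon)/(1-\varepsilon)=S'$. Since $s$ and $t$ are centered, the perturbation changes neither $Z$ nor the marginals of $q$. It adds $\varepsilon w(\xi)w(\eta)/4$ to $Z\operatorname{Cov}_q(X,Y)$. Therefore

$$\beta_{S'}\ge\beta_S+\frac{\varepsilon R}{4S}.$$

Together with the upper bound in (4), this gives (5). The same inequality holds for $S=1$, where $\beta_1=0$, and it then gives the lower bound in (4). **Q.E.D.**

A *cycle* is a sequence of laws $\xi_0,\xi_1,\dots,\xi_k=\xi_0$ with $k\ge1$. Define

$$\Gamma(S)=\sup_{\text{cycles}}\ \Big(\prod_{i=1}^k\beta_S(\xi_i,\xi_{i-1})\Big)^{1/k}. \tag{6}$$

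The standard deviations in (3) cancel along a cycle, so $0<\Gamma(S)\le(S-1)/(2\sqrt S)$. By (5), $\Gamma$ is strictly increasing.

### B. An extremal metric

**Lemma 2.** *For every prior of spread at most $S$ and all $F,G$, there is a regular pair of metrics with ratio $\Gamma(S)$.*

**Proof.** Let $\ell(z,z')$ be the infimum of the $\ell^1$ lengths of piecewise smooth curves joining $z$ to $z'$ within $\mathcal U$, or within $\mathcal V$. A tangent vector $f$ at $z$ has length $\sum_x z(x)|f(x)-\mathbb E_zf|$. This is a norm modulo constants and is continuous in $z$, so $\ell$ is regular.

Let $\Psi$ be a composition of $k\ge1$ alternating steps with arbitrary data. Let $z_0,\dots,z_k$ be an orbit, and let $(-1)^if_i$ be the successive images of a tangent vector $f_0$. Suppose that $f_k$ is not constant. Then no $f_i$ is constant, and we denote by $\xi_i$ the law of $f_i$ under $z_i$.

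Under the coupling produced by step $i$, the pair $(f_i,f_{i-1})$ has distribution proportional to $\xi_i\bar K\xi_{i-1}$. Here $\bar K\in[1,S]$ is the average of the kernel over products of level sets. Taking $h=f_i$ in (2) shows that the slope is $1$. Thus $\beta_S(\xi_i,\xi_{i-1})\ge1$.

We now close the chain into a cycle. With $C=8S^2/\kappa$, (4) gives

$$\beta_S(\xi_1,\xi_0)\le C\,\frac{w(\xi_0)}{w(\xi_k)}\,\beta_S(\xi_1,\xi_k).$$

Applying (6) to the cycle $\xi_k,\xi_1,\dots,\xi_k$, we get

$$1\le\prod_{i=1}^k\beta_S(\xi_i,\xi_{i-1})\le C\,\frac{w(\xi_0)}{w(\xi_k)}\,\Gamma(S)^k .$$

Since $w(\xi_i)$ is the length of $f_i$, integration along curves yields

$$\ell(\Psi z,\Psi z')\le C\,\Gamma(S)^k\,\ell(z,z'). \tag{7}$$

Now set

$$\ell^*(z,z')=\sup_{k\ge0}\ \sup_{\Psi\text{ of $k$ steps}}\Gamma(S)^{-k}\,\ell(\Psi z,\Psi z').$$

This is a metric, and $\ell\le\ell^*\le C\ell$ by (7). Every step is $\Gamma(S)$-Lipschitz for it by construction. **Q.E.D.**

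The definition of $\ell^*$ is the device of Rota and Strang [17]. The passage from chains to cycles plays the role of the Berger–Wang theorem [1].

A more explicit pair is obtained by measuring tangent vectors by their standard deviation, which gives the Fisher–Rao metrics. By (3) and $\beta_S(\xi_1,\xi_0)\ge1$, these have ratio $(S-1)/(2\sqrt S)$.

### C. Networks that realize a cycle

The next lemma embeds any cycle in a moment problem. Each law occupies its own block of nodes, and the data move the iteration from block to block.

**Lemma 3.** *Let $d\ge1$. Let $\xi_0,\dots,\xi_k=\xi_0$ be a cycle with $k\ge4$ even, and let $K_i$ be kernels with values in $[1,S]$. Put $\beta_i=\beta(\xi_i,K_i,\xi_{i-1})$ and $\Pi=\prod_{i=1}^k\beta_i$. For every $\varepsilon>0$ there are an integer $n$, a prior of spread at most $S$, and $k/2$ sweeps of the $d$-moment problem whose composition $\Phi$ has a fixed point at which, in a suitable basis,*

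$$\|D\Phi-\operatorname{diag}(\Pi,0,\dots,0)\|<\varepsilon .$$

**Proof.** *Step 1: integer atoms.* The slopes depend continuously on the atoms, so we may assume the atoms rational. A common dilation makes them integers.

*Step 2: decoupling the higher moments.* For $d=1$ this step changes nothing. For a large integer $J$, let

$$\tilde\xi_i\propto\xi_i+J^{-3}\big(\delta_J+\delta_{2J}+\dots+\delta_{(d-1)J}\big),$$

and extend $K_i$ by the value $1$. As a basis of the polynomials modulo constants take

$$e_1(x)=x,\qquad e_j(x)=J^{3/2}(x/J)^j\quad(2\le j\le d).$$

Under $\tilde q_i\propto\tilde\xi_iK_i\tilde\xi_{i-1}$, consider the matrices

$$\Sigma_i=\big(\operatorname{Cov}(e_j(X),e_l(X))\big)_{j,l},\qquad \Sigma_i'=\big(\operatorname{Cov}(e_j(X),e_l(Y))\big)_{j,l}.$$

Let $J\to\infty$. On the old atoms, $e_j\to0$ for $j\ge2$. The new atom $mJ$ has $X$-marginal mass asymptotic to $J^{-3}/Z_i$, where $Z_i$ is the mass of $\xi_iK_i\xi_{i-1}$. At this atom $e_1=mJ$, and $e_j=J^{3/2}m^j$ for $j\ge2$.

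It follows that $\Sigma_i$ tends to a block diagonal matrix. Its first block is the original variance of $X$. Its second block is

$$Z_i^{-1}\Big(\sum_{m=1}^{d-1}m^{j+l}\Big)_{2\le j,l\le d},$$

which is invertible by Vandermonde's formula.

As $K_i$ is bounded, the $(j,l)$ entry of $\Sigma_i'$ is bounded in modulus by a constant times $\mathbb E_{\tilde\xi_i}|e_j|\cdot\mathbb E_{\tilde\xi_{i-1}}|e_l|$. It therefore tends to zero unless $j=l=1$. The $(1,1)$ entry tends to the original covariance, since the new atoms contribute $O(J^{-2})$ to first absolute moments. Consequently

$$M_i:=\Sigma_i^{-1}\Sigma_i'\longrightarrow\operatorname{diag}(\beta_i,0,\dots,0).$$

Fix $J$ so that all $\Sigma_i$ are invertible and $M_k\cdots M_1$ is within $\varepsilon/2$ of $\operatorname{diag}(\Pi,0,\dots,0)$.

*Step 3: the prior.* Indices are taken modulo $k$. Translate each $\tilde\xi_i$ by an integer, together with its basis and its kernels. Call its support $I_i$, with smallest element $l_i$ and largest element $r_i$. We arrange that the intervals $[l_i,r_i]$ lie in $[1,n]$ and that those of equal parity are disjoint. Odd blocks belong to time $0$ and even blocks to time $N$.

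For odd $i$, put $K=K_i$ on $I_i\times I_{i-1}$. For even $i$, put $K=K_i^{\mathsf T}$ on $I_{i-1}\times I_i$. These rectangles are disjoint because $k\ge4$. Elsewhere put $K=1$.

For $0<\tau<1$ define

$$a(x)=\begin{cases}\tilde\xi_i(x)\,\tau^{\,x^2+(x-l_i)(r_i-x)},&x\in I_i,\ i\text{ odd},\\[2pt] \tau^{\,x^2+n^2},&x\text{ in no odd block}.\end{cases}$$

Define $b$ in the same way from the even blocks, and rescale $a$ so that (1) has mass one.

For odd $i$, let $z_i\in\mathcal U$ be proportional to $a(x)\tau^{-(l_i+r_i)x+l_ir_i}$. For even $i$, define $z_i\in\mathcal V$ in the same way from $b$. This tilt replaces $x^2$ in the exponent by $(x-l_i)(x-r_i)$. The resulting exponent of $\tau$ is zero on $I_i$ and positive elsewhere. Hence $z_i\to\tilde\xi_i$ as $\tau\to0$.

Consider the coupling built from $z_{i-1}$ and $z_i$. As the datum of step $i$, take the moments of its marginal on the side of $z_i$. This marginal is positive, and the step maps $z_{i-1}$ exactly to $z_i$. Thus $z_0$ is a fixed point of the composition $\Phi$ of the $k$ steps.

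As $\tau\to0$, the coupling tends to $\tilde q_i$, transposed if $i$ is even. By (2), the derivative of step $i$ tends to $-M_i$ in the bases attached to blocks $i-1$ and $i$. Since $k$ is even, $D\Phi(z_0)\to M_k\cdots M_1$. It remains to take $\tau$ small. **Q.E.D.**

We can now identify the optimal ratio and show that moments are the worst case.

**Theorem 1.** *For $S>1$ we have $\gamma(S)=\Gamma(S)$, and the infimum in Definition 1 is attained. Moreover, let $d\ge1$ and $0<r<\gamma(S)$. Then there is a prior of spread at most $S$, on some number of nodes, for which no regular metric on $\mathcal V$ makes all sweeps of the $d$-moment problem $r^2$-Lipschitz.*

**Proof.** Lemma 2 provides regular pairs with ratio $\Gamma(S)$.

Let $0<r<\Gamma(S)$. Choose a cycle and kernels with $\Pi>r^k$. By traversing the cycle four times, we may assume that $k\ge4$ is even. Lemma 3 gives a composition $\Phi$ of $k/2$ sweeps with a fixed point at which $D\Phi$ has spectral radius greater than $r^k$.

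Suppose that all sweeps were $r^2$-Lipschitz in a regular metric. Then $\Phi^j$ would be $r^{jk}$-Lipschitz. Near the fixed point the metric is comparable to a norm, so $\|(D\Phi)^j\|\le C'r^{jk}$ with $C'$ independent of $j$. This contradicts the bound on the spectral radius.

A pair with ratio $r$ makes all sweeps $r^2$-Lipschitz. Hence $\gamma(S)\ge\Gamma(S)$. **Q.E.D.**

## IV. Lower bounds and the critical spread

By Theorem 1, every cycle gives a lower bound. The useful cycles contain a light atom far from the others. The regression extrapolates a large correction to that atom, and the next kernel magnifies its weight.

**Theorem 2.** *For every $S>1$,*

$$\max\left\{\frac{S-1}{S+1},\ \frac{S-1}{\sqrt{8(S+1)}}\right\}\le\gamma(S)\le\frac{S-1}{2\sqrt S}. \tag{8}$$

*The upper bound is asymptotically sharp: as $S\to\infty$,*

$$\gamma(S)=\frac{\sqrt S}{2}\left(1+O(S^{-1/3})\right). \tag{9}$$

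**Proof.** The upper bound was noted after (6). Let $\eta$ be uniform on $\{\pm1\}$. The kernel equal to $S$ on the diagonal and to $1$ off it gives $\beta_S(\eta,\eta)\ge\kappa$. This is the first lower bound.

For the second, put $M=(S+1)/2$ and take $L>1$. Let $\xi$ have atoms $\pm1,\pm L$ with weights proportional to $1/|x|$. Let $K_1(x,y)=S$ if $xy=1$, and let $K_2(y,x)=S$ if $xy=L$. All other entries equal $1$. All means vanish by symmetry, and

$$\beta(\xi,K_1,\eta)=\frac{M-1}{M+L},\qquad\beta(\eta,K_2,\xi)=\frac{M-1}{1+M/L}. \tag{10}$$

For $L=M$, the product of these slopes is $(M-1)^2/(4M)=(S-1)^2/(8(S+1))$.

For (9), put $\varepsilon=S^{-1/3}$ and $L=\sqrt S=\varepsilon^{-3/2}$. Let $\xi$ have atoms $0,1,L$ with weights proportional to $\varepsilon,1,\varepsilon^2$. We use the cycle of length one with

$$K=\begin{pmatrix}S&S&1\\1&1&S\\1&1&1\end{pmatrix},\qquad\text{so that}\qquad q\propto\begin{pmatrix}\varepsilon&1&\varepsilon^5\\ \varepsilon^3&\varepsilon^2&\varepsilon\\ \varepsilon^5&\varepsilon^4&\varepsilon^6\end{pmatrix}.$$

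The last matrix has mass $1+O(\varepsilon)$. From it we read

$$\mathbb E_qX=O(\varepsilon),\quad \mathbb E_qY=O(\varepsilon L),\quad \mathbb E_qX^2=2\varepsilon(1+O(\varepsilon)),\quad \mathbb E_qXY=\varepsilon L(1+O(\varepsilon)).$$

The slope is therefore $\frac L2(1+O(\varepsilon))$. With the upper bound in (8), this proves (9). **Q.E.D.**

**Theorem 3.** *There is a number $S_c\in[3+2\sqrt2,\ 5+4\sqrt2]$ with the following properties.*

*(i) Let $1<S<S_c$. For every prior of spread at most $S$ and all $F,G$, there is a regular pair of metrics with ratio $\gamma(S)<1$. Any two runs that receive the same sequence of data approach each other exponentially fast in $\ell^1$.*

*(ii) Let $S>S_c$ and $d\ge1$. There are a prior of spread at most $S$ and finitely many sweeps of the $d$-moment problem whose composition has more than one fixed point. For this prior there is no metric on $\mathcal V$, regular or not, in which every sweep strictly decreases the distance between distinct points.*

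**Proof.** Put $S_c=\sup\{S:\gamma(S)<1\}$. By (8), $\gamma(S)<1$ for $S<3+2\sqrt2$, and $\gamma(S)>1$ for $S>5+4\sqrt2$. Since $\gamma=\Gamma$ is strictly increasing, $\gamma<1$ below $S_c$ and $\gamma>1$ above it. Part (i) follows from Lemma 2 and (7).

For (ii), choose a cycle of even length $k\ge4$ with $\Pi>1$, and apply Lemma 3 with $\varepsilon$ small. We obtain a smooth map $\Phi$ of $\mathcal V\simeq\mathbb R^d$ with a fixed point at which $\det(I-D\Phi)<0$. The local degree of $\mathrm{id}-\Phi$ at that point is $-1$.

On the other hand, $\Phi$ has bounded range, so $\mathrm{id}-\Phi$ has degree $+1$ on a large ball. Hence $\Phi$ has a second fixed point. It cannot decrease the distance between its two fixed points in any metric. **Q.E.D.**

## V. A numerical example

We take $d=1$, $S=13$ and $L=3$ in (10). The two slopes are $3/5$ and $9/5$. We traverse this cycle twice, halve the atoms, and carry out Step 3 of Lemma 3 on $n=8$ nodes.

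The blocks at time $0$ are $\{1,2,3,4\}$ and $\{5,6,7,8\}$, each with weights proportional to $(1,3,3,1)$. Those at time $N$ are $\{1,2\}$ and $\{3,4\}$, with equal weights. The kernel equals $13$ at the eight pairs

$$(2,3),\ (3,4),\quad(1,1),\ (4,2),\quad(6,1),\ (7,2),\quad(5,3),\ (8,4),$$

and $1$ elsewhere. The initial and final means alternate between two pairs of values, which tend to $(\frac52,\frac32)$ and $(\frac{13}2,\frac72)$ as $\tau\to0$. The derivative over one period tends to $(27/25)^2>1$. For small $\tau$, the proof of Theorem 3(ii) thus applies to this network.

In the limit $\tau\to0$ the sweeps can be written down explicitly. Let $v\propto(1,\omega)$ on $\{3,4\}$. The first step gives $u\propto(1,3\rho,3\rho^2,\rho^3)$ on $\{1,2,3,4\}$, and the second gives $v'\propto(1,\omega')$ on $\{1,2\}$, where

$$\omega=\frac{1+13\rho-\rho^2-\rho^3}{\rho^3+13\rho^2-\rho-1},\qquad \omega'=\frac{13+3\rho+3\rho^2+\rho^3}{1+3\rho+3\rho^2+13\rho^3}.$$

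The other sweep obeys the same formulas. The equation $\omega'=\omega$ reduces to

$$(1-\rho^2)(7\rho^4+16\rho^3-54\rho^2+16\rho+7)=0,$$

whose positive roots are $\rho\approx0.6587$, $\rho=1$ and $\rho\approx1.5181$. For these three periodic regimes, the rows below give the initial marginal on nodes $1,\dots,4$ just after the mean $5/2$ has been fitted:

$$\begin{bmatrix}0.0438&0.4249&0.5188&0.0125\\0.0227&0.4773&0.4773&0.0227\\0.0125&0.5188&0.4249&0.0438\end{bmatrix}.$$

The first and third runs receive identical data forever. Yet the masses they assign to node $1$ at this stage of each period differ by a factor of about $3.5$.

## VI. Conclusion

The two kinds of information considered in [15] behave very differently under the contraction method. With subsets, Birkhoff's ratio $\tanh(\frac12\log S)$ holds for every positive prior. With any fixed number of moments, the worst case over all networks is as bad as for arbitrary linear information. The best ratio among regular data-independent metrics is then asymptotic to $\sinh(\frac12\log S)$.

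For a kernel $e^{-c/T}$ with a cost of given oscillation, Theorem 3 yields a critical temperature below which such a contraction can no longer be guaranteed. The exact value of $S_c$ remains open.

## Appendix A: Hilbert's metric with known means

Even below $S_c$, one cannot keep Hilbert's metric. Step 3 of Lemma 3 applies unchanged to a chain that does not close. Take $d=1$, $n\ge4$, and uniform laws on

$$I_0=\{3,n\},\qquad I_1=\{1,2\},\qquad I_2=\{1,2\}.$$

Let each kernel equal $S$ when both nodes are the lower ones of their blocks or both are the upper ones, and $1$ otherwise. The two slopes are $\kappa(n-3)$ and $\kappa$. We obtain a single sweep, with fixed data, whose derivative at $z_0$ tends to $\kappa^2(n-3)$ as $\tau\to0$.

For $v\propto be^{\mu y}$ and $v'\propto be^{\mu'y}$ we have $d_H(v,v')=(n-1)|\mu-\mu'|$. Thus, for every $S>1$ and $n>3+\kappa^{-2}$, some sweep for a prior of spread at most $S$ expands Hilbert's metric.

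## Appendix B: Normalization in the subset scheme

In the scheme printed in [15, Section III C], the final potential is set to $1$ on the unobserved nodes. With this choice the composition in [15, Lemma 1] does not act on rays, so it cannot contract Hilbert's metric.

To see this, take $n=2$ and $\mathcal X_0=\mathcal X_N=\{1\}$, with both observed masses equal to $\frac12$. Let the transition matrix be $\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$. The input $\hat\varphi(0,\cdot)=(s,s)$ is sent to a vector whose two entries have ratio $(1+4s)/(2+2s)$, which depends on $s$.

It suffices to replace the value $1$ by the constant that makes the total mass one, as [15] already does at time $0$. This gives the steps of Section II A, and Section II C then proves the intended contraction. Existence and uniqueness of the most likely flow are unaffected.
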